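# CONVERGENCE OF FINITE ELEMENTS IN FREE MATERIAL OPTIMIZATION: A PROOF BY MONOTONICITY

Claude

*Autonomous unpublished manuscript*

*Abstract.* Single-load free material optimization with unilateral contact reduces to a saddle-point problem for the displacement and the trace of the elasticity tensor. Under five assumptions on the discretization, Mach proved that a subsequence of the discrete saddle points converges in the weak topologies to a solution, and that the energies converge. A shorter, self-contained proof is given here. Because the energy is monotone in the design, the test designs can be replaced by their lower envelopes, and limits are then taken in one argument at a time. Neither of the two joint continuity lemmas of the earlier proof is needed.

*Keywords*: free material optimization, saddle point, finite elements, unilateral contact

*MSC 2020*: 65N30, 74P05, 49J35

## 0. Introduction

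In free material optimization the stiffness of a loaded body is maximized over fields of positive semi-definite elasticity tensors. The model goes back to Bendsøe et al. [2] and Ringertz [10]. For a single load it can be expressed through the trace of the tensor (cf. [12]), and it then has the form of the variable thickness sheet problem. The design may vanish on part of the domain, so the state problem may degenerate.

An approximation theory for such sheets in unilateral contact was given by Petersson and Haslinger [9]. Mach carried it over to free material optimization, and his convergence theorem [6, Theorem 4.2] is the subject of this article. Stronger convergence for sheets, under additional hypotheses on the optimal stress, is studied in [8]. Approximation of problems with further design and state constraints is treated in [5].

The shortest earlier proof known to me is the one presented in [6], following [9]. It passes to the limit in energies whose two arguments both vary with the mesh. Two lemmas serve this purpose, and for their proofs [6] refers to [9]. One concerns weakly\* convergent designs with strongly convergent displacements. The other gives convergence of the bilinear form, and semicontinuity of the energy, for a.e. convergent designs with weakly convergent displacements. A further subsequence is extracted to make the energies converge.

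The proof below fixes the test functions before any weak limit is taken. For the displacement a Lipschitz estimate is enough. For the design, the approximations $\varrho_n$ are replaced by $\inf_{j\ge k}\varrho_j$, which can only lower the energy. After that, only the definition of weak\* convergence, weak lower semicontinuity of a norm and monotone convergence are required. The two lemmas, the bilinear form and the extraction for the energies all drop out.

The ingredients are classical. The a priori bound is the one in [6]. Enclosing the discrete values between two limit energies is also done there, and it is the general scheme of Attouch and Wets [1]. The lower envelope is the device of the usual proof of Fatou's lemma, and its use here is akin to the $\Gamma$-convergence of increasing sequences [4, Chapter 5]. The contribution is the observation that this device can replace the joint continuity analysis.

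Sections 1 and 2 contain the complete proof. Section 3 is a supplement, on which that proof does not depend. It recovers the existence results of [6] and the optimal tensor without appeal to a minimax theorem.

## 1. Mathematical formulation

The setting is that of [6]. The body occupies a bounded Lipschitz domain $\Omega\subset\mathbb R^2$. It is clamped on a non-empty, relatively open part $\Gamma_0$ of the boundary and loaded by $f\in[L^2(\Gamma_f)]^2$ on another part $\Gamma_f$. Put

$$V:=\{u\in[H^1(\Omega)]^2:\ u=0\text{ on }\Gamma_0\},\qquad \ell(u):=\int_{\Gamma_f}\langle f,u\rangle\,\mathrm d\Sigma,$$

$$e_u:=\bigl(\partial_1u_1,\ \partial_2u_2,\ (\partial_1u_2+\partial_2u_1)/\sqrt2\bigr)^T.$$

The maps $\ell\colon V\to\mathbb R$ and $u\mapsto e_u\in[L^2(\Omega)]^3$ are linear and continuous. Let $K\subset V$ be the set of displacements satisfying the non-penetration condition on the contact boundary. Only the following property of $K$, which holds in [6], will be used.

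**Assumption.** $K$ is non-empty, closed and convex.

### 1.1. The optimal material and its trace

Given $\bar t>0$ and $\overline V>0$, the admissible traces and tensors are

$$U_{\rm ad}:=\Bigl\{\varrho\in L^\infty(\Omega):\ 0\le\varrho\le\bar t\ \text{ a.e.},\ \int_\Omega\varrho\,\mathrm dx\le\overline V\Bigr\},$$

$$\hat U_{\rm ad}:=\{E\in[L^\infty(\Omega)]^{3\times3}:\ E=E^T\succeq0\ \text{ a.e.},\ \operatorname{tr}E\in U_{\rm ad}\}.$$

The corresponding potential energies are

$$\Pi(\varrho,u):=\frac12\int_\Omega\varrho\,|e_u|^2\,\mathrm dx-\ell(u),\qquad \hat\Pi(E,u):=\frac12\int_\Omega\langle Ee_u,e_u\rangle\,\mathrm dx-\ell(u).$$

The set $U_{\rm ad}$ is weakly\* sequentially compact. Indeed, it is bounded in the dual of the separable space $L^1(\Omega)$, and testing with characteristic functions shows that its constraints pass to weak\* limits.

The free material problem is to maximize $\inf_{u\in K}\hat\Pi(E,u)$ over $\hat U_{\rm ad}$. The problem that is discretized is its reduced form: find $(\tilde\varrho,\tilde u)\in U_{\rm ad}\times K$ with

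$$\Pi(\varrho,\tilde u)\le\Pi(\tilde\varrho,\tilde u)\le\Pi(\tilde\varrho,u)\qquad\text{for all }(\varrho,u)\in U_{\rm ad}\times K.\tag{1.1}$$

Such a pair also satisfies

$$\Pi(\tilde\varrho,\tilde u)=\min_{K}\Pi(\tilde\varrho,\cdot)=\max_{U_{\rm ad}}\inf_{K}\Pi=\max_{U_{\rm ad}}\Pi(\cdot,\tilde u)=\min_{K}\max_{U_{\rm ad}}\Pi,\tag{1.2}$$

which is how the problem is written in [6, (3.3)]. In fact, $\max_{U_{\rm ad}}\Pi(\cdot,u)$ is attained by compactness, and (1.1) gives

$$\inf_K\Pi(\varrho,\cdot)\le\Pi(\tilde\varrho,\tilde u)\le\max_{U_{\rm ad}}\Pi(\cdot,u),$$

with equalities for $\varrho=\tilde\varrho$ and $u=\tilde u$.

## 2. Convergence of the Galerkin approximation

The theorem asserts the existence of a subsequence, so it suffices to consider an arbitrary sequence of mesh parameters $h_n\to0+$. The index $n$ will stand for $h_n$. Let $U_{{\rm ad},n}\subset L^\infty(\Omega)$ and $K_n\subset V$ be non-empty closed convex subsets of finite-dimensional spaces. The inclusion $K_n\subset K$ is not required.

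### 2.1. Assumptions on the discretization

The following are the assumptions of [6, Sec. 4.1], finitely many indices being discarded if necessary.

(i) $U_{{\rm ad},n}\subset U_{\rm ad}$.

(ii) Every $\varrho\in U_{\rm ad}$ is the a.e. limit of a sequence $\varrho_n\in U_{{\rm ad},n}$.

(iii) Weak limits in $V$ of elements $v_n\in K_n$, along any sequence of indices tending to infinity, belong to $K$.

(iv) Every $u\in K$ is the strong limit in $V$ of a sequence $u_n\in K_n$.

(v) There are $M,N,\alpha>0$ and $\varrho_n^0\in U_{{\rm ad},n}$ with $\Pi(\varrho_n^0,u)\ge M\|u\|_V^\alpha-N$ for all $n$ and all $u\in V$.

An example with bilinear displacements and piecewise constant traces is discussed in [6, Sec. 5].

### 2.2. Elementary properties of the energy

Let $\varrho$ and $r$ be measurable functions with values in $[0,\bar t]$. In each of the following statements only one argument of $\Pi$ varies.

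(a) If $r\le\varrho$, then $\Pi(r,u)\le\Pi(\varrho,u)$, because $|e_u|^2\ge0$.

(b) $\Pi(\cdot,u)$ is weakly\* continuous, because $|e_u|^2\in L^1(\Omega)$.

(c) $\Pi(r,\cdot)$ is weakly lower semicontinuous, because $\Pi(r,u)=\frac12\|\sqrt r\,e_u\|_{L^2}^2-\ell(u)$.

(d) $\Pi(\varrho,\cdot)$ is Lipschitz continuous on bounded sets, uniformly in $\varrho$, because

$$|\Pi(\varrho,u)-\Pi(\varrho,v)|\le\tfrac12\,\bar t\,\|e_{u+v}\|_{L^2}\|e_{u-v}\|_{L^2}+|\ell(u-v)|.$$

### 2.3. Convergence of the discrete solutions

The discrete problem is to find $(\tilde\varrho_n,\tilde u_n)\in U_{{\rm ad},n}\times K_n$ with

$$\Pi(\varrho_n,\tilde u_n)\le\Pi(\tilde\varrho_n,\tilde u_n)\le\Pi(\tilde\varrho_n,u_n)\qquad\text{for all }(\varrho_n,u_n)\in U_{{\rm ad},n}\times K_n.\tag{2.1}$$

**Theorem 2.1** ([6, Theorem 4.2]). *Assume* (i)–(v), *and let $(\tilde\varrho_n,\tilde u_n)$ solve* (2.1). *Then there is a pair $(\tilde\varrho,\tilde u)\in U_{\rm ad}\times K$ satisfying* (1.1), *and hence* (1.2), *such that along a subsequence*

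$$\tilde\varrho_n\rightharpoonup^*\tilde\varrho\ \text{ in }L^\infty(\Omega),\qquad\tilde u_n\rightharpoonup\tilde u\ \text{ in }V,\qquad\Pi(\tilde\varrho_n,\tilde u_n)\to\Pi(\tilde\varrho,\tilde u).$$

P r o o f. Write $m_n:=\Pi(\tilde\varrho_n,\tilde u_n)$.

*Step 1.* Given $u\in K$, take $u_n\to u$ from (iv). By (2.1), (i) and (d),

$$m_n\le\Pi(\tilde\varrho_n,u_n)=\Pi(\tilde\varrho_n,u)+o(1).\tag{2.2}$$

Since $K\neq\emptyset$ and $\Pi(\tilde\varrho_n,u)\le\Pi(\bar t,u)$, the numbers $m_n$ are bounded above. By (v) and (2.1),

$$M\|\tilde u_n\|_V^\alpha-N\le\Pi(\varrho_n^0,\tilde u_n)\le m_n,$$

so $\{\tilde u_n\}$ is bounded in the Hilbert space $V$. Pass to a subsequence with $\tilde\varrho_n\rightharpoonup^*\tilde\varrho\in U_{\rm ad}$ and $\tilde u_n\rightharpoonup\tilde u$. Then $\tilde u\in K$ by (iii). From (2.2) and (b), $\limsup m_n\le\Pi(\tilde\varrho,u)$ for every $u\in K$.

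*Step 2.* Given $\varrho\in U_{\rm ad}$, take $\varrho_n\to\varrho$ from (ii) and put

$$r_k:=\inf_{j\ge k}\varrho_j,\qquad\text{so that}\quad 0\le r_k\uparrow\varrho\ \text{ a.e.}$$

By (a) and (2.1),

$$\Pi(r_k,\tilde u_n)\le\Pi(\varrho_n,\tilde u_n)\le m_n\qquad\text{for }n\ge k.$$

With $k$ fixed, (c) gives $\Pi(r_k,\tilde u)\le\liminf m_n$. Letting $k\to\infty$ yields $\Pi(\varrho,\tilde u)\le\liminf m_n$, by the monotone convergence theorem.

*Step 3.* Thus

$$\Pi(\varrho,\tilde u)\le\liminf m_n\le\limsup m_n\le\Pi(\tilde\varrho,u)\qquad\text{for all }(\varrho,u)\in U_{\rm ad}\times K.$$

The choice $(\varrho,u)=(\tilde\varrho,\tilde u)$ shows that $m_n\to\Pi(\tilde\varrho,\tilde u)$, and the same chain then reads (1.1). □

**Remark 2.1.** The envelope $r_k$ need not belong to any discrete set, since only $\varrho_n$ is inserted into (2.1). The proof uses neither the finite dimension nor the closedness or convexity of the discrete sets. By (a), it also works if (ii) is weakened to the one-sided condition $\liminf\varrho_n\ge\varrho$ a.e.

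## 3. Existence of solutions and recovery of the material

In [6], solvability of the discrete and continuous problems and the reduction to the trace all rest on a minimax theorem in Banach spaces. The proof of Theorem 2.1 uses none of these results, so the order of deduction can be reversed.

### 3.1. The discrete problem

The following argument is the standard perturbation method of convex duality (cf. [3, Sec. 2.6]). It uses the fact that a finite convex function on a Euclidean space has a subgradient at every point [11, Theorem 23.4].

**Proposition 3.1.** *Under assumptions* (i) *and* (v), *problem* (2.1) *has a solution.*

P r o o f. Fix $n$, and equip the finite-dimensional span $X$ of the compact set $A:=U_{{\rm ad},n}$ with the $L^2$ scalar product $(\cdot,\cdot)$. The function $u\mapsto\max_A\Pi(\cdot,u)$ is continuous by (d) and coercive by (v). It therefore attains its minimum $m$ over $K_n$ at some $\tilde u_n$. For $p\in X$ let

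$$\Phi(p):=\inf_{u\in K_n}\max_{\varrho\in A}\{\Pi(\varrho,u)+(p,\varrho)\}.$$

This function is finite by (v). It is convex, since the maximum is jointly convex in $(u,p)$. As $\Phi(0)=m$, a subgradient $\tilde\varrho_n\in X$ at zero satisfies

$$m+(p,\tilde\varrho_n)\le\Phi(p)\le m+\max_{\varrho\in A}(p,\varrho)\qquad\text{for all }p\in X.\tag{3.1}$$

No hyperplane can thus separate $\tilde\varrho_n$ strictly from $A$, and so $\tilde\varrho_n\in A$.

Given $u\in K_n$, choose $p\in X$ with $(p,\varrho)=-\frac12\int_\Omega\varrho|e_u|^2\,\mathrm dx$ for all $\varrho\in X$. Then $\Phi(p)\le-\ell(u)$, and (3.1) gives $m\le\Pi(\tilde\varrho_n,u)$. Also $\Pi(\varrho,\tilde u_n)\le m$ for all $\varrho\in A$. Together these inequalities give $m=\Pi(\tilde\varrho_n,\tilde u_n)$ and (2.1). □

### 3.2. The free material problem

The rank-one formula in the next statement is known (cf. [12] and [6, (3.2)]).

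**Proposition 3.2.** *Let $(\tilde\varrho,\tilde u)$ solve* (1.1). *Put $s:=e_{\tilde u}/|e_{\tilde u}|$ where $e_{\tilde u}\ne0$, put $s:=(1,0,0)^T$ elsewhere, and let $\tilde E:=\tilde\varrho\,ss^T$. Then $(\tilde E,\tilde u)$ is a saddle point of $\hat\Pi$ on $\hat U_{\rm ad}\times K$ with value $\Pi(\tilde\varrho,\tilde u)$. In particular, $\tilde E$ solves the free material problem.*

P r o o f. Clearly $\tilde E\in\hat U_{\rm ad}$ and $\tilde Ee_{\tilde u}=\tilde\varrho\,e_{\tilde u}$. Hence the convex quadratic functionals $\hat\Pi(\tilde E,\cdot)$ and $\Pi(\tilde\varrho,\cdot)$ have the same value and the same derivative at $\tilde u$. Since $\tilde u$ minimizes the second over the convex set $K$, it minimizes the first.

The largest eigenvalue of a positive semi-definite matrix does not exceed its trace. Therefore, for all $E\in\hat U_{\rm ad}$,

$$\hat\Pi(E,\tilde u)\le\Pi(\operatorname{tr}E,\tilde u)\le\Pi(\tilde\varrho,\tilde u)=\hat\Pi(\tilde E,\tilde u).\qquad\square$$

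**Corollary 3.1.** *In the setting of Section 1, problem* (1.1) *and the free material problem have solutions.*

P r o o f. By Theorem 2.1 and the two propositions, it suffices to exhibit one discretization satisfying (i)–(v). Choose a sequence $\{v_j\}\subset K$ dense in $K$, and a sequence $\{w_j\}\subset U_{\rm ad}$ dense in $U_{\rm ad}$ for the $L^1$ norm, with $w_1$ a positive constant. Let $K_n$ and $U_{{\rm ad},n}$ be the convex hulls of the first $n$ terms of the respective sequences.

Conditions (i) and (iv) are immediate, and (iii) holds because $K_n\subset K$ and $K$ is weakly closed. Every $\varrho\in U_{\rm ad}$ is the a.e. limit of a sequence taken from $\{w_j\}$. Since the sets $U_{{\rm ad},n}$ increase, starting from $w_1$ and repeating each term sufficiently often gives (ii). Finally, (v) holds with $\varrho_n^0=w_1$ and $\alpha=2$, by Young's inequality and Korn's inequality $\|e_u\|_{L^2}^2\ge C\|u\|_V^2$, which is valid on $V$ for some $C>0$ (see [7]). □
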